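\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rV}{\mathrm{V}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\Pe}{\mathrm{P}_{\mathrm{e},k,n}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\hS}{\hat{S}}

\begin{document}

\title{A Short Geometric Proof of the Dispersion of Mismatched Joint Source-Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Tan and Motani found the ensemble-tight dispersion of a joint source-channel coding (JSCC) scheme that sends a memoryless source over a memoryless additive noise channel using Gaussian codebooks and a regularized nearest neighbor decoder. We give a short, self-contained proof of their theorem. It rests on one elementary estimate: near the operating point, a Gaussian codeword is about as likely to fall in a Euclidean ball as in the cone that the ball subtends at the origin. This estimate serves the source and the channel, spherical and i.i.d.\ codebooks, and achievability and converse. It reduces the excess-distortion probability to the tail of a sum of independent random variables, to which the ordinary central limit theorem applies. The source and the noise need only have the prescribed second moments and finite fourth moments; the original proof used sixth moments. When their squares have finite exponential moments of some positive order, the same reduction also gives the moderate deviations constant of the scheme.
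\end{abstract}

\begin{IEEEkeywords}
Joint source-channel coding, Gaussian codebooks, Mismatched decoding, Dispersion, Moderate deviations, Ensemble-tightness
\end{IEEEkeywords}

\section{Introduction}

How many source symbols can be conveyed within distortion $D$ in $n$ uses of a channel? To first order, Shannon's answer~\cite{shannon59rd} is $n$ times the ratio of the capacity to the rate-distortion function. When the excess-distortion probability is held fixed, the next term is typically of order $\sqrt n$ and is governed by a dispersion~\cite{wik,kvjscc}. The codes behind these results are designed for known source and channel laws.

Lapidoth studied Gaussian codes used with non-Gaussian laws. He showed that, with minimum distance rules, they attain the Gaussian capacity~\cite{lap96} and the Gaussian rate-distortion function~\cite{lap97} corresponding to the given second moments. The dispersions for these two problems were found by Scarlett, Tan and Durisi~\cite{std} and by Zhou, Tan and Motani~\cite{ztmrd}. The latter authors then combined the two problems in a nearest neighbor JSCC (NN-JSCC) scheme~\cite{ztm}, which protects source sequences unequally according to their power, following Csisz\'ar~\cite{csiszar} and Wang, Ingber and Kochman~\cite{wik}. The main theorem of~\cite{ztm} gives the exact second-order rate of this ensemble.

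The proof in~\cite{ztm} treats four pairs of codebooks and draws on several separate estimates. On the source side it uses spherical cap bounds and Bahadur--Rao asymptotics from~\cite{ztmrd}. On the channel side it uses an upper bound from~\cite{tt} and the converse analysis of~\cite{std}. It concludes with a Berry--Esseen theorem for functions of random vectors. We show that one geometric lemma and the classical central limit theorem can replace all of these.

\subsection{Main Contributions and Related Works}

The scheme and the formulas for its performance are those of~\cite{ztm}. What we add is the following.
\begin{enumerate}
\item We estimate the probability that a Gaussian codeword lies in a ball, from above and below, using only the law of cosines (Lemma~\ref{lem:ball}). The codeword enters only through its rotational invariance and the concentration of its norm. Hence the i.i.d.\ codebook needs no large deviations analysis of its own.
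\item We bound the excess-distortion probability on both sides by tails of the same sum of independent random variables (Lemma~\ref{lem:red}). In this reduction, the chance that a wrongly decoded index still meets the distortion level is handled by a single conditioning argument, in place of Lemmas 6 and 7 of~\cite{ztm}.
\item We deduce the dispersion theorem for all four pairs of codebooks under finite fourth moments (Theorem~\ref{thm:so}). Under exponential moment conditions, we also deduce the moderate deviations theorem of~\cite{ztm}, for a slightly larger class of backoff sequences (Theorem~\ref{thm:md}).
\end{enumerate}

Several ingredients are well known. Cone and cap arguments for codes on a sphere go back to Shannon~\cite{shannon59cone}, Wyner~\cite{wyner} and Sakrison~\cite{sakrison}. The exponent in Lemma~\ref{lem:ball} is the mismatched information density of~\cite{std}, where bounds of this form are derived for the channel problem, separately for each codebook. That the two source codebooks have exponents with the same linear expansion was found by calculation in~\cite{ztmrd}. We write a spherical codeword as a normalized Gaussian vector as in~\cite{ml,std}, and we use the standard random coding bounds of~\cite{ppv}. The cancellation of the decoder's penalty against the size of a subcodebook already appears in the achievability proof of~\cite{ztm}.

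Among later works, Li and Anantharam~\cite{la} gave a short JSCC achievability proof based on Poisson processes, and Mahmood, Viswanathan and Du~\cite{mvd} extended it to mismatched channels. These results concern a different code and do not give the ensemble converse for NN-JSCC. Mahmood~\cite{mahmood} used a local expansion of the cap probability for a Gaussian source sent over erasure channels. We know of no earlier proof of Theorem~\ref{thm:so} other than that of~\cite{ztm}.

\subsection{Organization of the Rest of the Paper}

Section~\ref{sec:setup} describes the scheme and Section~\ref{sec:results} states the two theorems. Section~\ref{sec:so} contains both lemmas and the proof of the dispersion theorem. Section~\ref{sec:md} treats moderate deviations. The only limit theorems that we import are the central limit theorem and, in Section~\ref{sec:md}, the G\"artner--Ellis theorem.

\section{The Joint Source-Channel Coding Setup}\label{sec:setup}

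\subsection{Notation}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $[a:b]=\{a,\ldots,b\}$. The standard Gaussian tail function is $\rQ$, with $\rQ^{-1}(0)=+\infty$. The distortion is $d(s^k,\hat s^k):=\|s^k-\hat s^k\|^2/k$, and $\Lambda_U(\lambda):=\log\E[e^{\lambda U}]$. A term $O(x)$ may have either sign.

A \emph{Gaussian codeword of power $a$} in $\mathbb R^m$ is one of the random vectors
\begin{equation}\label{eq:codeword}
\sqrt{ma}\,\frac{G^m}{\|G^m\|}\quad(\text{spherical, sp}),\qquad\qquad \sqrt a\,G^m\quad(\text{i.i.d., iid}),
\end{equation}
where $G^m$ is a standard Gaussian vector.

\subsection{System Model}

The source $S^k$ and the noise $Z^n$ are independent i.i.d.\ sequences with
\begin{equation}\label{eq:moments}
\E[S^2]=\sigma^2,\qquad \zeta_{\rm s}:=\E[S^4]<\infty,\qquad \E[Z^2]=1,\qquad \zeta_{\rm c}:=\E[Z^4]<\infty .
\end{equation}
The channel is $Y^n=X^n+Z^n$. Fix $P>0$, $D\in(0,\sigma^2)$ and a pair $(\dagger,\ddagger)\in\{\rm sp,iid\}^2$, which gives the kinds of the source and channel codebooks, in that order.

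Given a quantization range $\xi>0$, let $N:=\lceil 2k\xi\rceil$ and $\Upsilon(i):=(1-\xi+i/k)\sigma^2$. The power type classes are
\begin{equation}
\cT_i:=\big\{s^k:\Upsilon(i-1)\le \|s^k\|^2/k<\Upsilon(i)\big\},\qquad i\in[1:N].
\end{equation}
Let $\hS^k$ be a Gaussian codeword of kind $\dagger$ and power $\sigma^2-D$. By rotational invariance, $\Pr\{d(s^k,\hS^k)\le D\}$ is a function of $k$ and $p=\|s^k\|^2/k$, which we call $\Psi(k,p)$. The subcodebook sizes are those of~\cite{ztm}, rounded up to integers:
\begin{equation}\label{eq:Mi}
M_i:=\big\lceil k/\Psi(k,\Upsilon(i))\big\rceil .
\end{equation}
For the values of $\xi$ used below, these are finite for all large $k$ by Lemma~\ref{lem:ball}.

\begin{definition}[NN-JSCC scheme~\cite{ztm}]
For each $i\in[1:N]$ and $j\in[1:M_i]$, draw a source codeword $\hS^k(i,j)$ of kind $\dagger$ and power $\sigma^2-D$, and a channel codeword $X^n(i,j)$ of kind $\ddagger$ and power $P$. All codewords are independent of each other and of $(S^k,Z^n)$.
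\begin{enumerate}
\item If $S^k$ lies in no type class, an error is declared. If $S^k\in\cT_I$, the encoder sends $X^n:=X^n(I,J)$, where $J$ minimizes $\|S^k-\hS^k(I,j)\|$ over $j\in[1:M_I]$.
\item The decoder outputs $\hS^k(\hat I,\hat J)$, where $(\hat I,\hat J)$ minimizes
$\|X^n(i,j)-Y^n\|^2+2\log M_i$ over all pairs $(i,j)$.
\end{enumerate}
\end{definition}

When $k,n\ge2$ and $S^k,Y^n\neq0$, ties in either rule have probability zero.

\subsection{Definitions}

The \emph{ensemble excess-distortion probability} $\Pe$ is the probability that an error is declared or $d(S^k,\hS^k(\hat I,\hat J))>D$. It is averaged over the source, the noise and both codebooks. Let $k^*(n,\varepsilon)$ be the supremum of those $k$ for which the scheme is defined and $\Pe\le\varepsilon$, or zero if there are none. Put
\begin{equation}
\rC:=\frac12\log(1+P),\qquad \rR:=\frac12\log\frac{\sigma^2}{D},\qquad \rho^*:=\frac{\rC}{\rR}.
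\end{equation}

\begin{definition}
The \emph{second-order coding rate} at $\varepsilon\in[0,1)$ is
\begin{equation}\label{eq:L}
L^*_{\dagger,\ddagger}(\varepsilon):=\limsup_{n\to\infty}\frac{n\rho^*-k^*(n,\varepsilon)}{\sqrt n}.
\end{equation}
\end{definition}

\begin{definition}\label{def:md}
Let $\eta_n\to0$ with $\sqrt n\,\eta_n\to\infty$, and let $k=\lfloor n(\rho^*-\eta_n)\rfloor$. The \emph{moderate deviations constant} is
\begin{equation}\label{eq:nu}
\nu^*_{\dagger,\ddagger}:=\liminf_{n\to\infty}-\frac{1}{n\eta_n^2}\log\Pe .
\end{equation}
\end{definition}

\section{Main Results and Discussions}\label{sec:results}

\subsection{Preliminaries}

The source and channel dispersions of~\cite{ztmrd,std} are
\begin{equation}
\rV_{\rm s}:=\frac{\zeta_{\rm s}-\sigma^4}{4\sigma^4},\qquad
\rV_{\rm c}^{\rm sp}:=\frac{P^2(\zeta_{\rm c}-1)+4P}{4(P+1)^2},\qquad
\rV_{\rm c}^{\rm iid}:=\frac{P^2(\zeta_{\rm c}+1)+4P}{4(P+1)^2},
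\end{equation}
and the joint dispersion of~\cite{ztm} is
\begin{equation}
\rV_\ddagger:=\frac{\rho^*\rV_{\rm s}+\rV_{\rm c}^\ddagger}{\rR^2}.
\end{equation}
Since $\zeta_{\rm c}\ge1$ and $P>0$, we always have $\rV_\ddagger>0$.

\subsection{Second-Order Asymptotics}

\begin{theorem}\label{thm:so}
Assume \eqref{eq:moments} and let $\xi=\sqrt{(\log k)/k}$. For every $\varepsilon\in[0,1)$ and every $(\dagger,\ddagger)\in\{\rm sp,iid\}^2$, the limit superior in \eqref{eq:L} is a limit, and
\begin{equation}
L^*_{\dagger,\ddagger}(\varepsilon)=\sqrt{\rV_\ddagger}\,\rQ^{-1}(\varepsilon).
\end{equation}
\end{theorem}

This is \cite[Theorem 1]{ztm} without the assumption of finite sixth moments. We make two comments on its proof, which occupies Section~\ref{sec:so}.

First, the argument has a simple reading. By Lemma~\ref{lem:ball}, about $(\|S^k\|/\sqrt{kD})^k$ codewords are needed to describe the source, and the decoder can distinguish about $(\|Y^n\|/\|Z^n\|)^n$ codewords. The scheme fails, essentially, when the first number exceeds the second. Neither expression mentions the kind of codebook. The channel codebook matters only because it affects the law of $\|Y^n\|$.

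Second, we do not assume that $\Pe$ is monotone in $k$. The converse therefore covers all larger source lengths, including those that grow faster than $n$.

\subsection{Moderate Deviations}

\begin{theorem}\label{thm:md}
Assume \eqref{eq:moments}, and suppose that $\E[e^{\lambda S^2}]$ and $\E[e^{\lambda Z^2}]$ are finite for some $\lambda>0$. Let $\eta_n$ be as in Definition~\ref{def:md} and let $\xi=\eta_n^{3/4}$. For every $(\dagger,\ddagger)\in\{\rm sp,iid\}^2$, the limit inferior in \eqref{eq:nu} is a limit, and
\begin{equation}
\nu^*_{\dagger,\ddagger}=\frac1{2\rV_\ddagger}.
\end{equation}
\end{theorem}

This contains \cite[Theorem 2]{ztm}, which further requires $\rV_{\rm s}>0$ and $\eta_n\sqrt{n/\log n}\to\infty$. It is proved in Section~\ref{sec:md}.

\section{Proof of Second-Order Asymptotics (Theorem~\ref{thm:so})}\label{sec:so}

\subsection{Preliminaries}

\subsubsection{The Probability of a Ball}

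The next lemma is applied to the source with $(a,b)=(\sigma^2-D,D)$ and to the channel with $(a,b)=(P,1)$.

\begin{lemma}\label{lem:ball}
Fix $a,b>0$. There is $\delta_0>0$ with the following property. Let $W$ be a Gaussian codeword of power $a$ in $\mathbb R^m$, of either kind, with $m\ge3$. Let $\sqrt{(\log m)/m}\le\delta\le\delta_0$, and let $y\in\mathbb R^m$ and $u\in\mathbb R$ satisfy
\begin{equation}\label{eq:near}
\big|\|y\|^2-m(a+b)\big|\le m\delta,\qquad |u-mb|\le m\delta .
\end{equation}
Then, with implied constants that depend only on $a$ and $b$,
\begin{align}
-\log\Pr\{\|W-y\|^2\le u\}
&=\frac m2\log\frac{\|y\|^2}{u}+O(m\delta^2)\label{eq:cone}\\
&=\frac m2\log\frac{a+b}{b}+\frac{\|y\|^2}{2(a+b)}-\frac{u}{2b}+O(m\delta^2).\label{eq:ball}
\end{align}
\end{lemma}

\begin{proof}
The angle $\Theta$ between $W$ and $y$ is independent of $w:=\|W\|$. It has density $\gamma_m\sin^{m-2}\theta$ on $[0,\pi]$, where $\gamma_m\ge1/\pi$. For $s\in(0,1]$, the substitution $\sin\theta=sv$ gives
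\[
F(s):=\Pr\{\Theta\le\pi/2,\ \sin\Theta\le s\}=\gamma_m s^{m-1}\int_0^1\frac{v^{m-2}}{\sqrt{1-s^2v^2}}\,\mathrm dv .
\]
Thus $F(s)/s^{m-1}$ is increasing, and it lies between $\gamma_m/(m-1)$ and $F(1)=1/2$. In particular,
\begin{equation}\label{eq:cap}
\frac{s^{m-1}}{\pi m}\le F(s)\le s^{m-1}.
\end{equation}

For small $\delta_0$ we have $0<u<\|y\|^2$. Put $s:=\sqrt u/\|y\|$. By the law of cosines, $\|W-y\|^2\le u$ is equivalent to $2w\|y\|\cos\Theta\ge w^2+\|y\|^2-u$. The right side is positive, so squaring turns this into
\begin{equation}\label{eq:cos}
\Theta\le\frac\pi2\quad\text{and}\quad \sin^2\Theta\le s^2(1-\kappa),\qquad\text{where }\ \kappa:=\frac{(w^2+u-\|y\|^2)^2}{4w^2u}.
\end{equation}
As $\kappa\ge0$, the probability of the ball is at most $F(s)\le s^{m-1}$.

For the lower bound, note that $w^2$ has mean $ma$ and variance at most $2ma^2$, and that $m\delta^2\ge1$. By Chebyshev's inequality, $|w^2-ma|\le2am\delta$ with probability at least $1/2$. On this event, \eqref{eq:near} gives $w^2+u-\|y\|^2=O(m\delta)$. Hence $\kappa\le c\delta^2\le1/2$ for a constant $c=c(a,b)$, provided that $\delta_0$ is small. By \eqref{eq:cap}, the probability of the ball is at least
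\[
\frac12F\big(s\sqrt{1-c\delta^2}\big)\ge\frac{s^{m-1}}{2\pi m}\,e^{-cm\delta^2}.
\]
The two bounds prove \eqref{eq:cone}, because $\log m\le m\delta^2$ and $\log s=O(1)$. To get \eqref{eq:ball}, apply $\log x=x-1+O((x-1)^2)$ to $x=\|y\|^2/(m(a+b))$ and to $x=u/(mb)$.
\end{proof}

\subsubsection{Reduction to a Sum of Independent Random Variables}

Generate the channel codewords as in \eqref{eq:codeword}, and let $\tX^n$ be the standard Gaussian vector that generates $X^n(I,J)$. For this purpose, set $(I,J)=(1,1)$ when an error is declared. The pair $(I,J)$ depends only on the source and the source codebook. Therefore $\tX^n$ is standard Gaussian and independent of $(S^k,Z^n)$. Moreover, given $\cF:=\sigma(S^k,J,\tX^n,Z^n)$, the other channel codewords are independent and have their original law.

Let $\chi=1$ if $\ddagger={\rm iid}$ and $\chi=0$ if $\ddagger={\rm sp}$. Define
\begin{gather}
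A_l:=\frac{S_l^2-\sigma^2}{2\sigma^2},\qquad
B_l:=\frac{P(Z_l^2-1)-2\sqrt P\,\tX_lZ_l-\chi P(\tX_l^2-1)}{2(P+1)},\\
T:=k\rR-n\rC+\sum_{l=1}^kA_l+\sum_{l=1}^nB_l .
\end{gather}
The $A_l$ and $B_l$ are independent and centered. The variables $Z_l^2-1$, $\tX_lZ_l$ and $\tX_l^2-1$ are uncorrelated, because the odd moments of $\tX_l$ vanish. Their variances are $\zeta_{\rm c}-1$, $1$ and $2$. Hence
\begin{equation}\label{eq:var}
\Var(A_l)=\rV_{\rm s},\qquad \Var(B_l)=\rV_{\rm c}^\ddagger .
\end{equation}
Finally, for $\delta>0$, let $\cG$ be the typical event on which
\begin{equation}\label{eq:G}
S^k\in\bigcup_{i=1}^N\cT_i,\qquad \big|\|Z^n\|^2-n\big|\le n\delta,\qquad \big|\|\tX^n\|^2-n\big|\le n\delta,\qquad |\langle\tX^n,Z^n\rangle|\le n\delta .
\end{equation}
The first condition holds whenever $\big|\|S^k\|^2-k\sigma^2\big|<k\xi\sigma^2$.

\begin{lemma}\label{lem:red}
Let $n\to\infty$, possibly along a subsequence, and let $k$, $\xi$ and $\delta$ depend on $n$ in such a way that
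\begin{equation}\label{eq:hyp}
k\ge n\rho^*/2,\qquad 0<\xi\le\delta\to0,\qquad n\delta^2\ge\log n .
\end{equation}
Put $\Delta:=k\delta^2$ and $\beta_n:=\Pr\{\cG^{\rm c}\}+2e^{-\Delta}$. There is a constant $K$ such that, for all large $n$,
\begin{align}
\Pe&\ge\Pr\{T>K\Delta\}-\beta_n,\label{eq:lower}\\
\Pe&\le\Pr\{T>-K\Delta\}+\beta_n\qquad\text{provided that } k=O(n).\label{eq:upper}
\end{align}
\end{lemma}

We prove this lemma in Section~\ref{sec:red}, after deriving Theorem~\ref{thm:so} from it.

\subsection{Achievability Proof}

Take $\xi=\sqrt{(\log k)/k}$ and $\delta=n^{-1/3}$. For any sequence $k\ge n\rho^*/2$, condition \eqref{eq:hyp} holds for large $n$. Chebyshev's inequality gives $\Pr\{\cG^{\rm c}\}=O(1/\log k)+O(n^{-1/3})$, so $\beta_n\to0$.

Suppose that $(n\rho^*-k)/\sqrt n\to t\in\mathbb R$. Then $\Delta=o(\sqrt n)$. By \eqref{eq:var} and the central limit theorem, applied to each of the two sums in $T$, the variable $T/\sqrt n$ converges in law to $\mathcal N(-\rR t,\rR^2\rV_\ddagger)$. The two bounds of Lemma~\ref{lem:red} thus have the same limit, and
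\begin{equation}\label{eq:limit}
\Pe\to\rQ\big(t/\sqrt{\rV_\ddagger}\big).
\end{equation}

Fix $\varepsilon\in(0,1)$ and $\tau>0$, and write $L:=\sqrt{\rV_\ddagger}\,\rQ^{-1}(\varepsilon)$. For $t=L+\tau$, the limit in \eqref{eq:limit} is less than $\varepsilon$. Hence $k^*(n,\varepsilon)\ge\lfloor n\rho^*-(L+\tau)\sqrt n\rfloor$ for all large $n$.

\subsection{Ensemble Converse Proof}

Suppose that $k^*(n,\varepsilon)>n\rho^*-(L-\tau)\sqrt n$ for infinitely many $n$. For each such $n$, choose $k$ above this level with $\Pe\le\varepsilon$. Along a subsequence, $(n\rho^*-k)/\sqrt n$ converges to some $t\in[-\infty,L-\tau]$.

If $t$ is finite, the limit in \eqref{eq:limit} exceeds $\varepsilon$, which is a contradiction. If $t=-\infty$, then $\mu:=\E[T]=\rR(k-n\rho^*)$ satisfies $\mu/\sqrt n\to\infty$. Since $k=O(\mu+n)$, we have
\[
\Var(T)=O(\mu+n)=o(\mu^2),\qquad \Delta=O(\mu n^{-2/3}+n^{1/3})=o(\mu).
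\]
Chebyshev's inequality and \eqref{eq:lower} give $\Pe\to1$, again a contradiction.

As $\tau>0$ is arbitrary, Theorem~\ref{thm:so} holds for $\varepsilon\in(0,1)$. For $\varepsilon=0$, use $k^*(n,0)\le k^*(n,\varepsilon')$ and let $\varepsilon'\downarrow0$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:red}}\label{sec:red}

Throughout, $n$ is large and we work on $\cG$. All implied constants are deterministic and uniform in $i$. Since $(\log x)/x$ is eventually decreasing, \eqref{eq:hyp} gives $\log k=O(\Delta)$. It also gives $n\delta^2=O(\Delta)$, $\Delta\to\infty$ and $\Delta=o(k)$. We may therefore use Lemma~\ref{lem:ball} in dimensions $k$ and $n$, with $\delta$ replaced by a fixed multiple of itself.

\subsubsection{Sizes of the Subcodebooks}

Every $p\in[\Upsilon(0),\Upsilon(N)]$ is within $(\xi+1/k)\sigma^2=O(\delta)$ of $\sigma^2$. For such $p$, \eqref{eq:ball} with $u=kD$ reads
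\begin{equation}\label{eq:psi}
-\log\Psi(k,p)=k\rR+\frac{k(p-\sigma^2)}{2\sigma^2}+O(\Delta).
\end{equation}
Now $k\Upsilon(I)$ differs from $\|S^k\|^2$ by at most $\sigma^2$. So \eqref{eq:Mi} yields
\begin{equation}\label{eq:sizes}
\log M_I=k\rR+\sum_{l=1}^kA_l+O(\Delta),\qquad \log M_i=k\rR+O(k\delta)\quad\text{for all }i .
\end{equation}

\subsubsection{Excess Distortion and Decoding Error}

Let $\cE:=\{(\hat I,\hat J)\ne(I,J)\}$ and $p:=\|S^k\|^2/k$. We show that the excess-distortion event nearly coincides with $\cE$.

We first check that $\Psi(k,p)\ge\Psi(k,\Upsilon(I))$. Place the source vector at a point $x\ge\sqrt{kp}$ of the first coordinate axis and let $x$ grow. A spherical codeword has norm $\sqrt{k(\sigma^2-D)}\le x$, so its distance from this point increases. For an i.i.d.\ codeword, condition on its last $k-1$ coordinates. What remains is the centered Gaussian measure of an interval of fixed length with midpoint $x$, which is nonincreasing in $x$. This proves the inequality, and so
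\begin{equation}\label{eq:cover}
\Pr\{d(S^k,\hS^k(I,J))>D\mid S^k\}=(1-\Psi(k,p))^{M_I}\le e^{-M_I\Psi(k,\Upsilon(I))}\le e^{-k}.
\end{equation}

Next, condition on $S^k$, $J$, $\hS^k(I,J)$, the channel codebook and the noise. These determine $(\hat I,\hat J)$. A source codeword of a type other than $I$ keeps its original law. A codeword of type $I$ other than $\hS^k(I,J)$ has its original law conditioned on being farther from $S^k$ than $\hS^k(I,J)$, which cannot raise its chance of being within distortion $D$. Hence, on $\cE$, the decoder's output is within distortion $D$ with conditional probability at most $\Psi(k,p)$. By \eqref{eq:psi}, this is at most $e^{-k\rR/2}$. Together with \eqref{eq:cover}, we obtain
\begin{equation}\label{eq:same}
\Big|\Pr\big\{\cG,\ d(S^k,\hS^k(\hat I,\hat J))>D\big\}-\Pr\{\cG\cap\cE\}\Big|\le e^{-k}+e^{-k\rR/2}\le e^{-\Delta}.
\end{equation}

\subsubsection{The Competing Channel Codewords}

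By \eqref{eq:codeword} and \eqref{eq:G}, for either kind of codebook,
\[
\|X^n\|^2=nP+\chi P(\|\tX^n\|^2-n),\qquad
\langle X^n,Z^n\rangle=(1+O(\delta))\sqrt P\langle\tX^n,Z^n\rangle=\sqrt P\langle\tX^n,Z^n\rangle+O(n\delta^2).
\]
Expanding $\|Y^n\|^2=\|X^n+Z^n\|^2$, we find that $\|Y^n\|^2=n(P+1+O(\delta))$ and
\begin{equation}\label{eq:B}
\frac{\|Z^n\|^2}{2}-\frac{\|Y^n\|^2}{2(P+1)}=\sum_{l=1}^nB_l+O(n\delta^2).
\end{equation}

A channel codeword of type $i$ beats the transmitted one when its squared distance from $Y^n$ is less than
\[
u_i:=\|Z^n\|^2+2\log(M_I/M_i).
\]
Let $q_i$ be the probability of this event given $\cF$. We have $u_i=n(1+O(\delta))$ for $i=I$. By \eqref{eq:sizes}, the same holds for every $i$ if $k=O(n)$. For all such $i$,
\begin{align}
\log(M_iq_i)&=\log M_i-n\rC-\frac{\|Y^n\|^2}{2(P+1)}+\frac{\|Z^n\|^2}{2}+\log\frac{M_I}{M_i}+O(n\delta^2)\label{eq:q1}\\
&=T+O(\Delta),\label{eq:q2}
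\end{align}
where \eqref{eq:q1} is \eqref{eq:ball} with $(a,b)=(P,1)$, and \eqref{eq:q2} uses \eqref{eq:sizes} and \eqref{eq:B}.

Given $\cF$, the competing codewords are independent. Also $M_I\ge2$ and $\log N=O(\Delta)$. Hence, for some constant $K_0$,
\begin{align}
\Pr\{\cE^{\rm c}\mid\cF\}&\le(1-q_I)^{M_I-1}\le e^{-M_Iq_I/2}\le\frac{2}{M_Iq_I}\le e^{-T+K_0\Delta},\label{eq:right}\\
\Pr\{\cE\mid\cF\}&\le\sum_{i=1}^NM_iq_i\le e^{T+K_0\Delta}\qquad\text{if }k=O(n).\label{eq:wrong}
\end{align}
Put $K:=K_0+1$. The bound \eqref{eq:right} is at most $e^{-\Delta}$ when $T>K\Delta$, and \eqref{eq:wrong} is at most $e^{-\Delta}$ when $T\le-K\Delta$. Averaging over $\cG$ gives
\begin{align*}
\Pr\{\cG\cap\cE\}&\ge\Pr\{T>K\Delta\}-\Pr\{\cG^{\rm c}\}-e^{-\Delta},\\
\Pr\{\cG\cap\cE\}&\le\Pr\{T>-K\Delta\}+e^{-\Delta}\qquad\text{if }k=O(n).
\end{align*}
Combined with \eqref{eq:same}, these are \eqref{eq:lower} and \eqref{eq:upper}. \hfill$\blacksquare$

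\section{Proof of Moderate Deviations Asymptotics (Theorem~\ref{thm:md})}\label{sec:md}

\subsection{Preliminaries}

We use the following case of the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dz}. Let $a_n\to\infty$ and $v>0$, and let $U_n$ be real random variables with $a_n^{-1}\Lambda_{U_n}(a_n\lambda)\to v\lambda^2/2$ for every $\lambda\in\mathbb R$. Then
\begin{equation}\label{eq:GE}
a_n^{-1}\log\Pr\{U_n>x\}\to-\frac{x^2}{2v}\qquad\text{for every }x>0 .
\end{equation}
By monotonicity in $x$, the same limit holds if the threshold is a sequence $x_n\to x$.

Since $2|\tX Z|\le\tX^2+Z^2$, the assumptions of Theorem~\ref{thm:md} imply that each of the centered variables $S^2-\sigma^2$, $Z^2-1$, $\tX^2-1$, $\tX Z$, $A_1$ and $B_1$ has a cumulant generating function that is finite near zero. For any such variable $U$,
\begin{equation}\label{eq:cgf}
\Lambda_U(\lambda)=\tfrac12\Var(U)\lambda^2+o(\lambda^2)\qquad\text{as }\lambda\to0 .
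\end{equation}
By the Chernoff bound, there is then $c>0$ such that, for all small $x>0$, a sum of $m$ independent copies of $U$ has absolute value at least $mx$ with probability at most $2e^{-cmx^2}$.

\subsection{Achievability and Ensemble Converse Proofs}

Take $k=\lfloor n(\rho^*-\eta_n)\rfloor$ and $\delta=\xi=\eta_n^{3/4}$. Then $n\delta^2=n^{1/4}(\sqrt n\,\eta_n)^{3/2}$ exceeds $\log n$ for large $n$, so both bounds of Lemma~\ref{lem:red} apply. Moreover, $\Delta=o(n\eta_n)$. The Chernoff bound, applied to the four conditions in \eqref{eq:G}, gives $\beta_n\le\exp(-c'n\eta_n^{3/2})$ for some $c'>0$ and all large $n$.

Let $a_n:=n\eta_n^2$ and $U_n:=(T-\E[T])/(n\eta_n)$. By \eqref{eq:var} and \eqref{eq:cgf},
\[
\frac{\Lambda_{U_n}(a_n\lambda)}{a_n}=\frac{k\Lambda_{A_1}(\lambda\eta_n)+n\Lambda_{B_1}(\lambda\eta_n)}{n\eta_n^2}\to\frac{\rR^2\rV_\ddagger\lambda^2}{2}.
\]
The events $\{T>\pm K\Delta\}$ have the form $\{U_n>x_n\}$ with $x_n=(n\rC-k\rR\pm K\Delta)/(n\eta_n)\to\rR$. By \eqref{eq:GE}, for either sign,
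\[
\Pr\{T>\pm K\Delta\}=\exp\Big\{-n\eta_n^2\Big(\frac1{2\rV_\ddagger}+o(1)\Big)\Big\}.
\]
Since $\eta_n^{3/2}/\eta_n^2\to\infty$, the term $\beta_n$ is negligible beside these probabilities. The bounds \eqref{eq:lower} and \eqref{eq:upper} now give Theorem~\ref{thm:md}. \hfill$\blacksquare$

\end{document}
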